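\documentclass{amsart}

\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\ve}{\boldsymbol}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\supp}{\mathrm{supp}}

\title[Sparsity of vertices of integer hulls]{Sparsity of vertices of integer hulls with subexponential subdeterminants}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
Let $A$ be an integer $m\times n$ matrix of rank $m$ whose $m\times m$ subdeterminants are at most $\Delta$ in absolute value. We prove that every vertex ${\ve z}^*$ of the integer hull of $\{{\ve x}\in\R^n_{\ge 0}: A{\ve x}={\ve b}\}$ has at most
\[
m+O\bigl(m^{1-\alpha}(\log\Delta)^{\alpha}+\log\Delta\bigr)
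\]
nonzero entries, where $\alpha>0$ is a small absolute constant. Hence the support of ${\ve z}^*$ has size at most $(1+\epsilon)m+O_\epsilon(\log\Delta)$ for every $\epsilon>0$, and at most $m+o(m)$ when $\Delta=2^{o(m)}$. In the earlier bounds that are logarithmic in $\Delta$, the coefficient of $m$ is at least two. Examples show that $\alpha$ cannot exceed $1/2$. The proof rests on a new condition for an integer lattice to contain a nonzero vector with entries in $\{-1,0,1\}$. It also gives a version of Gomory's product inequality for all Gomory relaxations, with a right-hand side that is polynomial in $\Delta$ and has an arbitrarily small exponential rate in the degeneracy.
\end{abstract}

\maketitle

\section{Introduction and statement of results}

A vertex solution of a linear program with $m$ equations has at most $m$ nonzero entries. This paper shows that the same holds for integer programs, up to a term of lower order, as long as the subdeterminants of the constraint matrix are subexponential in $m$.

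Estimates for the support of integer solutions were obtained by Eisenbrand and Shmonin \cite{ES} and by Aliev et al.\ \cite{ADON,Support}, and Lee et al.\ \cite{LPSX} turned such estimates into proximity bounds. Aliev, Celaya, Henk and Williams \cite{ACHW} found that for corner polyhedra the two subjects are tied by an inequality that is exponential in the size of the support, and they asked what survives for the vertices of a general integer hull. We study the sparsity side of this question, in terms of the parameter used in \cite{ACHW}.

We begin with the notation. Throughout, $A\in\Z^{m\times n}$ has rank $m<n$ and ${\ve b}\in\Z^m$. For $\tau\subseteq[n]=\{1,\ldots,n\}$ we write $\bar\tau=[n]\setminus\tau$. The columns of $A$ indexed by $\tau$ form the matrix $A_\tau$, and the entries of a vector ${\ve x}$ indexed by $\tau$ form the vector ${\ve x}_\tau$. A \emph{basis} of $A$ is a set $\gamma$ of size $m$ with $\det(A_\gamma)\neq0$. Let $\Sigma(A)$ be the largest absolute value of an $m\times m$ subdeterminant of $A$, let $\gcd(A)$ be the greatest common divisor of these subdeterminants, and put
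\[
\Delta=\frac{\Sigma(A)}{\gcd(A)}\,.
\]
The size of the support $\supp({\ve x})$ is $\|{\ve x}\|_0$. We use $\log$ for the binary and $\ln$ for the natural logarithm. Finally, let
\[
P(A,{\ve b})=\{{\ve x}\in\R^n_{\ge0}:A{\ve x}={\ve b}\}\quad\mbox{and}\quad P_I(A,{\ve b})=\conv(P(A,{\ve b})\cap\Z^n)\,.
\]
If an integer program over $P(A,{\ve b})$ has an optimal solution, then some vertex of the \emph{integer hull} $P_I(A,{\ve b})$ is optimal.

Two kinds of bounds are known for $s=\|{\ve z}^*\|_0$, where ${\ve z}^*$ is such a vertex. The first comes from the inequality
\begin{equation}\label{eq:known_volume}
s\le m+\log\left(\frac{\sqrt{\det(AA^\top)}}{\gcd(A)}\right)
\end{equation}
of \cite{Support}. The quantity $\det(AA^\top)$ also governs the later transference and product bounds in \cite{ACH,AAJO}. It can be exponentially large even when $\Delta=1$. Applied to the columns in the support, \eqref{eq:known_volume} and the Cauchy--Binet formula lead to $2^{s-m}\le\binom{s}{m}^{1/2}\Delta$, and this does not exclude $s=(2-o(1))m$ for any value of $\Delta$. An explicit bound of this kind is $s\le 2.81\,m+1.18\log\Delta$, due to Gribanov et al.\ \cite{GSMP}. The second kind is the recent bound
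\begin{equation}\label{eq:known_KW}
s\le m+\Delta-1
\end{equation}
of Kuhlmann and Weismantel \cite{KW}. It has the right leading term, but it is linear in $\Delta$. In the range $m\le\Delta\le2^{o(m)}$ these results give only $s\le(2+o(1))m$.

Our main result has the leading term of \eqref{eq:known_KW} and depends on $\Delta$ only through its logarithm.

\begin{thm}\label{thm:main}
There are absolute constants $\alpha\in(0,1/2)$ and $K\ge1$ such that, for every $A\in\Z^{m\times n}$ of rank $m$ and every ${\ve b}\in\Z^m$, each vertex ${\ve z}^*$ of $P_I(A,{\ve b})$ satisfies
\begin{equation}\label{eq:main}
\|{\ve z}^*\|_0\le m+K\left(m^{1-\alpha}(\log\Delta)^\alpha+\log\Delta\right).
\end{equation}
In particular, for $0<\epsilon\le1$ and $K(\epsilon)=(2K/\epsilon)^{1/\alpha}$,
\begin{equation}\label{eq:main_eps}
\|{\ve z}^*\|_0\le(1+\epsilon)m+K(\epsilon)\log\Delta\,.
\end{equation}
\end{thm}

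Thus the support of ${\ve z}^*$ can exceed $m$ by a constant fraction of $m$ only if $A$ has an exponentially large subdeterminant. We keep the meaning of $\alpha$, $K$ and $K(\epsilon)$ for the rest of the paper.

A term that mixes $m$ and $\log\Delta$ is unavoidable in \eqref{eq:main}. The next result is obtained from direct sums of a variant of the example that shows the sharpness of \eqref{eq:known_KW} in \cite{KW}.

\begin{thm}\label{thm:lower}
Let $9\log(2m)\le\lambda\le m$. There are an integer matrix $A$ with $m$ rows, rank $m$, $\gcd(A)=1$ and $\log\Sigma(A)\le\lambda$, and a vector ${\ve b}\in\Z^m$, such that $P(A,{\ve b})$ has a unique integer point ${\ve z}^*$ and
\[
\|{\ve z}^*\|_0\ge m+\frac1{18}\sqrt{\frac{m\lambda}{\log(2m/\lambda)}}\,.
\]
\end{thm}

Taking $\lambda=9\log(2m)$, we see that \eqref{eq:main} fails for every $\alpha>1/2$ and that \eqref{eq:main_eps} has no analogue for $\epsilon=0$. The value of $\alpha$ given by our proof is effective but very small, so the gain over the earlier bounds is asymptotic. We do not know whether \eqref{eq:main} holds with the exponent $1/2$.

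\subsection{Ternary vectors in integer lattices}

Call a vector \emph{ternary} if its entries lie in $\{-1,0,1\}$. Let $\Lambda\subseteq\Z^s$ be a lattice of dimension $r\ge1$, written as $\Lambda=W\Z^r$ with $W\in\Z^{s\times r}$. The largest absolute value of an $r\times r$ subdeterminant of $W$ depends only on $\Lambda$, and we denote it by $\Sigma(\Lambda)$. Theorem \ref{thm:main} will be deduced from the following result.

\begin{thm}\label{thm:lattice}
Let $\Lambda\subseteq\Z^s$ be a lattice of dimension $r\ge1$ that contains no nonzero ternary vector. Then
\begin{equation}\label{eq:lattice}
r\le 10^3\,s^{1-\alpha}(\log\Sigma(\Lambda))^\alpha\,.
\end{equation}
\end{thm}

Expressed through $m$ and $\Delta$, the form of Siegel's lemma due to Bombieri and Vaaler \cite{BV} needs about $2m$ columns to produce a nonzero ternary solution of $A{\ve x}={\ve 0}$. For subexponential $\Delta$, Theorem \ref{thm:lattice} halves this number.

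\begin{cor}\label{cor:signs}
Let $A\in\Z^{m\times n}$ have rank $m$ and let $0<\epsilon\le1$. The system $A{\ve x}={\ve 0}$ has a ternary solution with at most $(1+\epsilon)m+K(\epsilon)\log\Delta$ zero entries.
\end{cor}

The proof of Theorem \ref{thm:lattice} compares two estimates for the number of linearly independent sets of rows of $W$. If $\Lambda$ has no nonzero ternary vector, this number is at most $\det(W^\top W)$ (Lemma \ref{lem:pigeonhole}). For the opposite estimate, consider a weighted Gram determinant of the rows, with weights that add up to $r$. It is at most $e^r\Sigma(\Lambda)^2$, an inequality that underlies Nikolov's algorithm for the largest subdeterminant \cite{Nikolov}. We show that for \emph{integer} matrices the base $e$ can be lowered, at the price of a higher power of $\Sigma(\Lambda)$ (Lemma \ref{lem:gap}). Using this saving at each step of the construction of a random basis, we find many independent sets that are slightly smaller than a basis (Lemma \ref{lem:many}).

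\subsection{A product bound for Gomory relaxations}

Suppose that the columns of $A_\tau$ are linearly independent, and let $d=m-|\tau|$. The \emph{Gomory relaxation} with respect to $\tau$ (see \cite{Thomas}) drops the sign constraints on ${\ve x}_\tau$ and leads to the polyhedron
\[
C_\tau(A,{\ve b})=\conv(\{{\ve x}\in\Z^n:A{\ve x}={\ve b},\ {\ve x}_{\bar\tau}\ge{\ve 0}\})\,.
\]
For $d=0$ this is a corner polyhedron, and for $d=m$ it is $P_I(A,{\ve b})$. When $d=0$, Gomory \cite{Gomory} proved that its vertices satisfy $\prod_{j\in\bar\tau}(z_j^*+1)\le\Delta$. When $\tau$ is the support of a degenerate vertex of $P(A,{\ve b})$, it is shown in \cite[Section 4]{ACHW} that this inequality holds for a suitable basis $\gamma\supseteq\tau$ in place of $\tau$, with the additional factor $\|{\ve z}^*_{\bar\gamma}\|_0^{\,d}$ on the right. If a power of $\Delta$ is allowed, the additional factor can be given an arbitrarily small exponential rate.

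\begin{thm}\label{thm:relaxation}
Let $A\in\Z^{m\times n}$ have rank $m$, let the columns of $A_\tau$ be linearly independent, and let $d=m-|\tau|$. Every vertex ${\ve z}^*$ of $C_\tau(A,{\ve b})$ satisfies
\begin{equation}\label{eq:relaxation_support}
\|{\ve z}^*_{\bar\tau}\|_0\le d+K\left(d^{1-\alpha}(\log\Delta)^\alpha+\log\Delta\right).
\end{equation}
Moreover, there is a basis $\gamma\supseteq\tau$ of $A$ such that, for all $0<\epsilon\le1$,
\begin{equation}\label{eq:relaxation_product}
\prod_{j\in\bar\gamma}(z^*_j+1)\le 4^{\epsilon d}\,\Delta^{2K(\epsilon)+2}\,.
\end{equation}
\end{thm}

\section{Lattices and Gomory relaxations}

For a matrix $W$ with $r$ columns we write ${\ve w}_i^\top$ for its rows and $W_B$ for the submatrix of \emph{rows} indexed by $B$. An index set is \emph{independent} if the corresponding rows are linearly independent. The empty set is independent.

Fix $\tau$ and $d$ as in Theorem \ref{thm:relaxation}. With each $\sigma\subseteq\bar\tau$ we associate the lattice
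\[
\Lambda_\sigma=\{{\ve x}_\sigma:{\ve x}\in\Z^n,\ A{\ve x}={\ve 0},\ \supp({\ve x})\subseteq\tau\cup\sigma\}\,,
\]
whose coordinates are indexed by $\sigma$.

\begin{lemma}\label{lem:reduction}
Let $r$ be the dimension of $\Lambda_\sigma$. Then $|\sigma|\le d+r$. Suppose that $r\ge1$ and $\Lambda_\sigma=W\Z^r$. For every independent set $B\subseteq\sigma$ of size $r$ there is a basis $\gamma\supseteq\tau$ of $A$ with $\sigma\setminus\gamma=B$ and
\[
|\det(W_B)|\le\frac{|\det(A_\gamma)|}{\gcd(A)}\,.
\]
In particular, $\Sigma(\Lambda_\sigma)\le\Delta$.
\end{lemma}

\begin{proof}
Choose an inclusion-minimal set $\nu\supseteq\tau\cup\sigma$ such that $A_\nu$ has rank $m$, and let $\Gamma$ be the lattice of integer points in the kernel of $A_\nu$. By minimality, all points of $\Gamma$ vanish outside $\tau\cup\sigma$. Since $A_\tau$ has full column rank, the map ${\ve x}\mapsto{\ve x}_\sigma$ is a bijection from $\Gamma$ to $\Lambda_\sigma$. Hence $r=|\nu|-m\ge|\sigma|-d$, and $W$ consists of the rows indexed by $\sigma$ of a basis matrix of $\Gamma$.

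Put $\gamma=\nu\setminus B$. The duality between the maximal subdeterminants of a matrix and those of a basis of its integer kernel (see \cite[Lemma 5G and Corollary 5I]{Schmidt}) gives $|\det(W_B)|=|\det(A_\gamma)|/\gcd(A_\nu)$. So $\gamma$ is a basis. It remains to note that $\gcd(A)$ divides $\gcd(A_\nu)$.
\end{proof}

The next lemma is the usual midpoint argument, which goes back to \cite{Gomory}.

\begin{lemma}\label{lem:midpoint}
Let ${\ve z}^*$ be a vertex of $C_\tau(A,{\ve b})$ and let $\sigma=\supp({\ve z}^*)\setminus\tau$. No nonzero ${\ve v}\in\Lambda_\sigma$ satisfies $|v_i|\le z_i^*$ for all $i\in\sigma$. In particular, $\Lambda_\sigma$ has no nonzero ternary vector.
\end{lemma}

\begin{proof}
If ${\ve v}={\ve x}_\sigma$ were such a vector, with ${\ve x}$ as in the definition of $\Lambda_\sigma$, then ${\ve z}^*+{\ve x}$ and ${\ve z}^*-{\ve x}$ would be distinct points of $C_\tau(A,{\ve b})$ with midpoint ${\ve z}^*$.
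\end{proof}

Gomory's inequality is a pigeonhole argument in a finite group attached to one basis. We use instead the group $\Z^r/W^\top W\Z^r$, which treats all rows alike. For totally unimodular $W$ this is the Jacobian group of a regular matroid, whose relation to ternary flows is well known \cite{BHN,Gioan}. The count in the first half of the following proof is a weak form of Stanley's formula for the integer points of a zonotope \cite{Stanley}.

\begin{lemma}\label{lem:pigeonhole}
Let $W\in\Z^{s\times r}$ have rank $r$, and suppose that $W\Z^r$ has no nonzero ternary vector. Then the number of independent subsets of $[s]$ is at most $\det(W^\top W)$.
\end{lemma}

\begin{proof}
We claim that any vectors ${\ve w}_1,\ldots,{\ve w}_s$ in a real vector space have at least as many distinct subset sums as independent index sets. This is clear for $s=0$, and a zero vector changes neither number. Suppose that ${\ve w}_s\neq{\ve 0}$, and let $X$ be the set of subset sums of ${\ve w}_1,\ldots,{\ve w}_{s-1}$. By induction, $|X|$ is at least the number of independent sets that avoid $s$. Each line parallel to ${\ve w}_s$ that meets $X$ contains a point of $(X+{\ve w}_s)\setminus X$. These lines correspond to the distinct subset sums of ${\ve w}_1,\ldots,{\ve w}_{s-1}$ modulo $\R{\ve w}_s$. By induction again, there are at least as many of them as independent sets that contain $s$. The claim follows.

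The subset sums of the rows of $W$ lie in $\Z^r$, and $W^\top W\Z^r$ has index $\det(W^\top W)$ in $\Z^r$. If the lemma were false, two distinct subset sums would lie in the same coset. Then $W^\top{\ve \xi}=W^\top W{\ve x}$ for a ternary vector ${\ve \xi}$ and a nonzero ${\ve x}\in\Z^r$. The nonzero lattice vector ${\ve v}=W{\ve x}$ would satisfy
\[
\sum_{i=1}^s v_i^2={\ve x}^\top W^\top W{\ve x}={\ve v}^\top{\ve \xi}\le\sum_{i=1}^s|v_i|\,.
\]
As ${\ve v}$ is integral, it would be ternary, a contradiction.
\end{proof}

\section{Proof of Theorem \ref{thm:lattice}}

For nonnegative weights $\omega_1,\ldots,\omega_s$ and $J\subseteq[s]$ we put $\omega(J)=\sum_{i\in J}\omega_i$ and $\omega^J=\prod_{i\in J}\omega_i$. The Euclidean norm is $\|\cdot\|$.

\subsection{Convex geometry lemmas}

The first lemma collects two standard facts on optimal designs, see \cite{KieferWolfowitz,Nikolov}.

\begin{lemma}\label{lem:design}
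Let $W\in\R^{s\times r}$ have rank $r$. Choose nonnegative weights with $\omega([s])=r$ that maximise the determinant of $G=\sum_i\omega_i{\ve w}_i{\ve w}_i^\top$. Then ${\ve w}_i^\top G^{-1}{\ve w}_i\le1$ for all $i$, with equality if $\omega_i>0$, and
\[
\det(G)\le e^r\max_{|B|=r}\det(W_B)^2\,.
\]
\end{lemma}

\begin{proof}
The partial derivative of $\ln\det(G)$ with respect to $\omega_i$ is ${\ve w}_i^\top G^{-1}{\ve w}_i$. At a maximum, the largest of these derivatives is attained at every $i$ with $\omega_i>0$. It equals $1$, because $\sum_i\omega_i{\ve w}_i^\top G^{-1}{\ve w}_i=r$. The last assertion follows from the Cauchy--Binet formula $\det(G)=\sum_B\omega^B\det(W_B)^2$ and from $\sum_B\omega^B\le\prod_i(1+\omega_i)\le e^r$.
\end{proof}

We also need the Poincar\'e inequality for a Gaussian measure restricted to a convex body. It follows from the variance inequality of Brascamp and Lieb by approximating the indicator function of the body with smooth log-concave functions.

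\begin{thm}[{\cite[Theorem 4.1]{BL}}]\label{thm:poincare}
Let ${\ve y}$ be a standard Gaussian vector in $\R^r$ conditioned to lie in a convex body. Every smooth function $\varphi:\R^r\to\R$ with $\E\,\varphi({\ve y})=0$ satisfies $\E\,\varphi({\ve y})^2\le\E\,\|\nabla\varphi({\ve y})\|^2$.
\end{thm}

The next lemma says that an intersection of slabs can have large volume only if the normals form many clusters. The reason is that most of the corresponding marginals of a conditioned Gaussian vector would otherwise be nearly Gaussian, although they are bounded. The idea of combining Stein's equation with a repeated use of the Poincar\'e inequality is familiar from the work of Chatterjee \cite{Chatterjee}.

\begin{lemma}\label{lem:clusters}
There is an absolute constant $\theta\in(0,1)$ with the following property. Let ${\ve u}_1,\ldots,{\ve u}_s\in\R^r$ be unit vectors and let $\omega_1,\ldots,\omega_s>0$ be such that $\sum_i\omega_i{\ve u}_i{\ve u}_i^\top$ is the identity matrix. Suppose that the polytope
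\[
Q=\{{\ve y}\in\R^r:|{\ve u}_i^\top{\ve y}|\le1/2\mbox{ for all }i\}
\]
has volume at least $3^{-r/2}$. Then there are at least $\theta^2r/120$ pairwise disjoint sets $J\subseteq[s]$ such that $\omega(J)\le\theta^{-2}$ and the matrix $M_J=\sum_{j\in J}\omega_j{\ve u}_j{\ve u}_j^\top$ has an eigenvalue that is at least $\theta^3$.
\end{lemma}

\begin{proof}
Taking traces gives $\omega([s])=r$. Let ${\ve y}$ be a standard Gaussian vector conditioned to lie in $Q$. Its distribution is symmetric about the origin. Put $Y_i={\ve u}_i^\top{\ve y}$ and $a_i=\E\,Y_i^2\le1/4$. Note that
\begin{equation}\label{eq:radius}
\|{\ve y}\|^2=\sum_i\omega_iY_i^2\le r/4\,.
\end{equation}

We first show that many of the variances $a_i$ are bounded away from zero. By \eqref{eq:radius}, the density of ${\ve y}$ is at most $e^{r/8}/\vol(Q)\le(3e^{1/4})^{r/2}$. So the differential entropy of ${\ve y}$ is at least $-\frac r2\ln(3e^{1/4})$. It is at most $\frac r2\ln(2\pi e\,\E\|{\ve y}\|^2/r)$, since Gaussian vectors maximise the entropy for a given second moment. Therefore
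\[
\sum_i\omega_ia_i=\E\|{\ve y}\|^2\ge\frac{r}{6\pi e^{5/4}}\ge\frac r{70}\,.
\]
Let $F_0=\{i:a_i\ge1/100\}$. The left-hand side is at most $r/100+\omega(F_0)/4$, and hence $\omega(F_0)\ge r/60$.

For $a\in[1/100,1/4]$ define the odd function
\[
f_a(t)=e^{t^2/(2a)}\int_0^te^{-x^2/(2a)}\,dx\,.
\]
It satisfies
\begin{equation}\label{eq:stein}
af_a'(t)-tf_a(t)=a\,.
\end{equation}
By compactness there is an absolute constant $L\ge1$ with $|f_a''(t)|\le L$ for all these $a$ and all $|t|\le1/2$. We define $\theta$ by $2\theta=(6000L)^{-2}$.

Consider any $F\subseteq F_0$ with $\omega(F)\ge r/120$. For $i\in F$ put $\varphi_i(t)=t\,\E f_{a_i}'(Y_i)-f_{a_i}(t)$, and define the vector field
\[
{\ve V}({\ve x})=\sum_{i\in F}\omega_i\,\varphi_i({\ve u}_i^\top{\ve x})\,{\ve u}_i\,.
\]
By \eqref{eq:stein} we have $\E\,Y_i\varphi_i(Y_i)=a_i$, so that
\begin{equation}\label{eq:field_lower}
\E\,{\ve y}^\top{\ve V}({\ve y})=\sum_{i\in F}\omega_ia_i\ge\frac r{12000}\,.
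\end{equation}
Further, $\E\,\varphi_i(Y_i)=0$ because $\varphi_i$ is odd, and $\E\,\varphi_i'(Y_i)=0$ by construction. Thus all components of ${\ve V}$, and all their first partial derivatives, have mean zero at ${\ve y}$. Write $\rho_{ij}={\ve u}_i^\top{\ve u}_j$. Two applications of Theorem \ref{thm:poincare} give
\begin{align*}
\E\|{\ve V}({\ve y})\|^2&\le\E\sum_{h,k,l=1}^r(\partial_h\partial_kV_l({\ve y}))^2\\
&=\E\sum_{i,j\in F}\omega_i\omega_j\,\varphi_i''(Y_i)\varphi_j''(Y_j)\,\rho_{ij}^3\le L^2\sum_{i,j\in F}\omega_i\omega_j|\rho_{ij}|^3\,.
\end{align*}
On the other hand, \eqref{eq:radius}, \eqref{eq:field_lower} and the Cauchy--Schwarz inequality yield $\E\|{\ve V}({\ve y})\|^2\ge r/6000^2$. Consequently,
\begin{equation}\label{eq:cubes}
\sum_{i,j\in F}\omega_i\omega_j|\rho_{ij}|^3\ge2\theta r\,.
\end{equation}

For every $i$ we have $\sum_{j=1}^s\omega_j\rho_{ij}^2=1$. Hence the pairs with $|\rho_{ij}|<\theta$ contribute at most $\theta r$ to \eqref{eq:cubes}. It follows that for some $i\in F$ the set $J=\{j\in F:|\rho_{ij}|\ge\theta\}$ has weight $\omega(J)\ge\theta$. The inequalities
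\[
1\ge{\ve u}_i^\top M_J{\ve u}_i\ge\theta^2\omega(J)\ge\theta^3
\]
show that $J$ has both required properties.

Start with $F=F_0$, and remove such a set $J$ from $F$ for as long as $\omega(F)\ge r/120$. The sets removed have total weight at least $r/120$, and each has weight at most $\theta^{-2}$. So there are at least $\theta^2r/120$ of them.
\end{proof}

\subsection{Lemmas for Theorem \ref{thm:lattice}}

In this subsection $W\in\Z^{s\times r}$ has rank $r\ge1$, and $D\ge1$ is an upper bound for the absolute values of its $r\times r$ subdeterminants. The random sets used below are determinantal in the sense of \cite{Lyons}, but we need nothing about them beyond the Cauchy--Binet formula.

\begin{lemma}\label{lem:gap}
There is an absolute constant $\kappa\in(0,1)$ such that, for all nonnegative weights with $\omega([s])=r$,
\[
\sum_{|B|=r}\omega^B\det(W_B)^2\le e^{(1-\kappa)r}D^4\,.
\]
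\end{lemma}

\begin{proof}
With $\theta$ from Lemma \ref{lem:clusters}, set
\[
\delta=e^{-\theta^{-2}}\bigl(1-e^{-\theta^6/2}\bigr)\quad\mbox{and}\quad\kappa=\min\{\ln3-1,\ \theta^2\delta^2/240\}\,.
\]
The sum to be estimated is $\det(G)$, where $G=\sum_i\omega_i{\ve w}_i{\ve w}_i^\top$. We may assume that the weights are those of Lemma \ref{lem:design} and, after deleting rows, that they are positive. In particular $\det(G)\le e^rD^2$. If $\det(G)>3^r$, then $(e/3)^rD^2>1$ and so $\det(G)\le(e^2/3)^rD^4$, which suffices. We therefore assume that $\det(G)\le3^r$.

The vectors ${\ve u}_i=G^{-1/2}{\ve w}_i$ have length one, and $\sum_i\omega_i{\ve u}_i{\ve u}_i^\top$ is the identity matrix $\mathrm{Id}$. Since $W$ is integral, they belong to the lattice $G^{-1/2}\Z^r$. Every point ${\ve y}$ of the Voronoi cell of this lattice satisfies $\|{\ve y}\|\le\|{\ve y}\pm{\ve u}_i\|$, that is, $|{\ve u}_i^\top{\ve y}|\le1/2$. The cell has volume $\det(G)^{-1/2}\ge3^{-r/2}$. So Lemma \ref{lem:clusters} applies and provides disjoint sets $J_1,\ldots,J_t$ with $t\ge\theta^2r/120$.

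Choose a random set $\mathcal B$ of size $r$ according to
\[
\Prob(\mathcal B=B)=\frac{\omega^B\det(W_B)^2}{\det(G)}\,.
\]
For $S\subseteq[s]$ let $N(S)$ be the number of indices $h$ with $S\cap J_h=\emptyset$, and put $q_h=e^{-\omega(J_h)}\in[e^{-\theta^{-2}},1]$. The eigenvalues of $M_{J_h}$ lie in $[0,1]$, their sum is $\omega(J_h)$, and one of them is at least $\theta^3$. The Cauchy--Binet formula and the inequality $1-x\le e^{-x-x^2/2}$ on $[0,1]$ give
\[
\Prob(\mathcal B\cap J_h=\emptyset)=\det(\mathrm{Id}-M_{J_h})\le q_he^{-\theta^6/2}\le q_h-\delta\,.
\]
Hence $\E\,N(\mathcal B)\le\sum_hq_h-t\delta$.

We now estimate $Z=\sum_{S\subseteq[s]}\omega^Se^{-\delta N(S)}$ in two ways. Keeping only the sets of size $r$ and using Jensen's inequality, we get
\begin{equation}\label{eq:Z_lower}
Z\ge\frac{\det(G)}{D^2}\,\E\,e^{-\delta N(\mathcal B)}\ge\frac{\det(G)}{D^2}\exp\Bigl(-\delta\sum_hq_h+t\delta^2\Bigr)\,.
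\end{equation}
On the other hand, $Z$ is a product. Each index $i$ outside $J_1\cup\cdots\cup J_t$ contributes the factor $1+\omega_i\le e^{\omega_i}$, and the set $J_h$ contributes the factor
\[
\prod_{i\in J_h}(1+\omega_i)-1+e^{-\delta}\le e^{\omega(J_h)}\bigl(1-q_h(1-e^{-\delta})\bigr)\le\exp\bigl(\omega(J_h)-\delta q_h+\delta^2/2\bigr)\,.
\]
Here we used $1-e^{-\delta}\ge\delta-\delta^2/2$. Therefore
\begin{equation}\label{eq:Z_upper}
Z\le\exp\Bigl(r-\delta\sum_hq_h+t\delta^2/2\Bigr)\,.
\end{equation}
Together, \eqref{eq:Z_lower} and \eqref{eq:Z_upper} give $\det(G)\le D^2e^{r-t\delta^2/2}\le e^{(1-\kappa)r}D^4$.
\end{proof}

\begin{lemma}\label{lem:many}
For $1\le k\le r$, the number of independent subsets of $[s]$ of size $r-k$ is at least
\[
\frac{\det(W^\top W)}{D^4}\left(\frac r{e^2s}\Bigl(\frac rk\Bigr)^{\kappa}\right)^k.
\]
\end{lemma}

\begin{proof}
For $I\subseteq[s]$ put
\[
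g(I)=\sum_{B\supseteq I,\ |B|=r}\det(W_B)^2\,.
\]
Then $g(\emptyset)=\det(W^\top W)$, and $g(I)>0$ exactly when $I$ is independent. Choose a set $B$ of size $r$ with probability $\det(W_B)^2/g(\emptyset)$, and order its elements uniformly at random. For $1\le l\le r$ let $I_l$ be the set of the first $r-l$ elements, and define
\[
S_l=\E\ln g(I_l)\,.
\]

We will derive a recurrence for $S_l$. Let $l\ge2$ and condition on $I_l=I$. The remaining $l$ elements form a given set $J\subseteq[s]\setminus I$ with probability $\det(W_{I\cup J})^2/g(I)$. An index $i\notin I$ is among them with probability
\[
p_i=g(I\cup\{i\})/g(I)\,,
\]
and it is the next element in the order with probability $p_i/l$. In particular $\sum_{i\notin I}p_i=l$, and, with the convention $0\ln0=0$,
\begin{equation}\label{eq:one_step}
\E\bigl(\ln g(I_{l-1})\mid I_l=I\bigr)=\ln g(I)+\frac1l\sum_{i\notin I}p_i\ln p_i\,.
\end{equation}

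There is a unimodular matrix $U\in\Z^{r\times r}$ such that $W_IU=(H,0)$ with $H$ square and nonsingular. Take the last $l$ columns of $W_{[s]\setminus I}U$ and multiply one of them by $\det(H)$, which is read as $1$ if $I$ is empty. We obtain an integer matrix $W'$ of rank $l$ with $|\det(W'_J)|=|\det(W_{I\cup J})|\le D$ for all $J\subseteq[s]\setminus I$ of size $l$. Apply Lemma \ref{lem:gap} to $W'$ with the weights $p_i$, and then apply Jensen's inequality to the conditional distribution of $J$. This gives
\[
e^{(1-\kappa)l}D^4\ge\sum_Jp^J\det(W_{I\cup J})^2\ge g(I)\exp\Bigl(\sum_{i\notin I}p_i\ln p_i\Bigr)\,.
\]
We insert this in \eqref{eq:one_step} and average over $I$ to find
\[
S_{l-1}\le\Bigl(1-\frac1l\Bigr)S_l+1-\kappa+\frac{4\ln D}l\,,
\]
or equivalently
\begin{equation}\label{eq:recurrence}
\frac{S_{l-1}}{l-1}\le\frac{S_l}l+\frac{1-\kappa}{l-1}+\frac{4\ln D}{l(l-1)}\,.
\end{equation}

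Since $g(\emptyset)\le\binom srD^2\le(es/r)^rD^2$, we have $S_r/r\le1+\ln(s/r)+(2\ln D)/r$. Sum \eqref{eq:recurrence} over $k<l\le r$, using
\[
\sum_{k<l\le r}\frac1{l-1}\le1+\ln\frac rk\quad\mbox{and}\quad\sum_{k<l\le r}\frac1{l(l-1)}=\frac1k-\frac1r\,.
\]
The result is
\begin{equation}\label{eq:Sk}
S_k\le k\Bigl(2+\ln\frac sr+(1-\kappa)\ln\frac rk\Bigr)+4\ln D\,.
\end{equation}

The random set $I_k$ equals a given independent set $I$ of size $r-k$ with probability $g(I)/\bigl(\binom rkg(\emptyset)\bigr)$. The natural logarithm of the number of such sets is at least the entropy of $I_k$. By \eqref{eq:Sk} and $\binom rk\ge(r/k)^k$, this entropy is
\[
\ln g(\emptyset)+\ln\binom rk-S_k\ge\ln g(\emptyset)+k\Bigl(\kappa\ln\frac rk-\ln\frac sr-2\Bigr)-4\ln D\,.\qedhere
\]
\end{proof}

\subsection{Completion of the proof}

Set $\alpha=\kappa/(1+\kappa)\in(0,1/2)$. Write $\Lambda=W\Z^r$ and $D=\Sigma(\Lambda)$. If $D=1$, then for any nonsingular $W_B$ the columns of $WW_B^{-1}$ belong to $\Lambda$, and they are ternary by Cramer's rule. Hence $D\ge2$, and $k=\lceil\log D\rceil$ satisfies $\ln D\le k\le2\log D$. We claim that
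\begin{equation}\label{eq:final}
\frac r{s}\Bigl(\frac rk\Bigr)^\kappa\le e^6\,.
\end{equation}
For $k>r$ this is clear, because $r\le s$. For $k\le r$, Lemmas \ref{lem:pigeonhole} and \ref{lem:many} give
\[
\left(\frac r{e^2s}\Bigl(\frac rk\Bigr)^\kappa\right)^k\le D^4\le e^{4k}\,,
\]
which is \eqref{eq:final}. Solving \eqref{eq:final} for $r$, we obtain $r\le e^6s^{1-\alpha}k^\alpha$. Since $2e^6<10^3$, the bound \eqref{eq:lattice} follows. \qed

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:signs}}

We fix $K=2000^{1/\alpha}$. Both results, as well as Theorem \ref{thm:relaxation}, rely on the following lemma.

\begin{lemma}\label{lem:dimension}
Let the columns of $A_\tau$ be linearly independent, let $d=m-|\tau|$ and let $\sigma\subseteq\bar\tau$. If $\Lambda_\sigma$ has no nonzero ternary vector, then its dimension $r$ satisfies, for all $0<\epsilon\le1$,
\[
|\sigma|-d\le r\le K\left(d^{1-\alpha}(\log\Delta)^\alpha+\log\Delta\right)\le\epsilon d+K(\epsilon)\log\Delta\,.
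\]
\end{lemma}

\begin{proof}
Write $\lambda=\log\Delta$. The first inequality is part of Lemma \ref{lem:reduction}. For the second we may assume that $r\ge1$. Lemma \ref{lem:reduction} and Theorem \ref{thm:lattice} give $r\le10^3(d+r)^{1-\alpha}\lambda^\alpha$. If $r\le d$, then $r\le2000\,d^{1-\alpha}\lambda^\alpha$. If $r>d$, then $r^\alpha\le2000\,\lambda^\alpha$, that is, $r\le K\lambda$.

To prove the third inequality, put $R=(K/\epsilon)^{1/\alpha}\ge K$. If $d\ge R\lambda$, then $Kd^{1-\alpha}\lambda^\alpha\le\epsilon d$. Otherwise $Kd^{1-\alpha}\lambda^\alpha\le KR^{1-\alpha}\lambda=\epsilon R\lambda$. In both cases $K(d^{1-\alpha}\lambda^\alpha+\lambda)\le\epsilon d+2R\lambda$, and $2R\le K(\epsilon)$.
\end{proof}

Now take $\tau=\emptyset$, so that $d=m$ and $C_\tau(A,{\ve b})=P_I(A,{\ve b})$. Theorem \ref{thm:main} follows from Lemmas \ref{lem:midpoint} and \ref{lem:dimension} with $\sigma=\supp({\ve z}^*)$.

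For Corollary \ref{cor:signs}, choose a ternary solution ${\ve x}$ of $A{\ve x}={\ve 0}$ with the largest possible support, and let $\sigma=[n]\setminus\supp({\ve x})$. A nonzero ternary vector in $\Lambda_\sigma$ could be added to ${\ve x}$, which would enlarge the support. So Lemma \ref{lem:dimension} applies and gives $|\sigma|\le(1+\epsilon)m+K(\epsilon)\log\Delta$. \qed

\section{Proof of Theorem \ref{thm:relaxation}}

Let $\sigma=\supp({\ve z}^*)\setminus\tau$ and let $r$ be the dimension of $\Lambda_\sigma$. Lemmas \ref{lem:midpoint} and \ref{lem:dimension} give \eqref{eq:relaxation_support}, together with
\begin{equation}\label{eq:r_small}
e^r\le4^r\le4^{\epsilon d}\Delta^{2K(\epsilon)}\,.
\end{equation}
If $r=0$, then the columns of $A_{\tau\cup\sigma}$ are linearly independent, and the product in \eqref{eq:relaxation_product} equals $1$ for any basis $\gamma\supseteq\tau\cup\sigma$.

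Suppose that $r\ge1$. Write $\Lambda_\sigma=W\Z^r$ and put $\beta_i=z_i^*+1$ for $i\in\sigma$. Lemma \ref{lem:design}, applied to the vectors ${\ve w}_i/\sqrt{\beta_i}$, provides a positive definite matrix $G$ and an independent set $B\subseteq\sigma$ of size $r$ such that
\begin{equation}\label{eq:weighted_design}
{\ve w}_i^\top G^{-1}{\ve w}_i\le\beta_i\ \mbox{ for all }i\in\sigma\quad\mbox{and}\quad\det(G)\le\frac{e^r\det(W_B)^2}{\prod_{i\in B}\beta_i}\,.
\end{equation}
Let $\mathcal V$ be the Voronoi cell of the lattice $G^{-1/2}\Z^r$. Each ${\ve y}\in\mathcal V$ satisfies
\[
|{\ve y}^\top G^{-1/2}{\ve w}_i|\le\tfrac12\|G^{-1/2}{\ve w}_i\|^2\le\beta_i/2\,.
\]
Hence the origin-symmetric polytope
\[
T=\{{\ve x}\in\R^r:|{\ve w}_i^\top{\ve x}|\le\beta_i\mbox{ for all }i\in\sigma\}
\]
contains $2G^{-1/2}\mathcal V$, and so $\vol(T)\ge2^r/\det(G)$. An integer point ${\ve x}$ in the interior of $T$ satisfies $|{\ve w}_i^\top{\ve x}|\le z_i^*$ for all $i\in\sigma$, and is therefore zero by Lemma \ref{lem:midpoint}. Minkowski's convex body theorem gives $\vol(T)\le2^r$. Thus $\det(G)\ge1$.

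Let $\gamma$ be the basis that Lemma \ref{lem:reduction} associates with $B$. The nonzero entries of ${\ve z}^*_{\bar\gamma}$ are those indexed by $B$. By \eqref{eq:weighted_design},
\[
\prod_{j\in\bar\gamma}(z_j^*+1)=\prod_{i\in B}\beta_i\le e^r\det(W_B)^2\le e^r\Delta^2\,.
\]
In view of \eqref{eq:r_small}, this proves \eqref{eq:relaxation_product}. \qed

\section{Proof of Theorem \ref{thm:lower}}

For an integer $q\ge2$ consider the system
\begin{equation}\label{eq:block}
y_1+\cdots+y_q=q\,,\qquad y_i-y_j+x_{ij}=1\quad(i,j\in[q],\ i\neq j)
\end{equation}
in $q^2$ nonnegative variables. It has $q^2-q+1$ equations. In an integer solution any two of the $y_i$ differ by at most one, and their mean is $1$. So the only integer solution is the one in which all variables equal $1$.

The coefficients of the $y_i$ in the second group of equations form the incidence matrix of a directed graph, which is totally unimodular. Take a nonzero maximal subdeterminant of \eqref{eq:block} and expand it along the columns of the variables $x_{ij}$. What remains has order at most $q$, and consists of a row of ones above a submatrix of the incidence matrix. Expanding along that row shows that its absolute value is at most $q$. The columns of $y_1$ and of all $x_{ij}$ give the subdeterminant $\pm1$.

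Now put
\[
\ell=\log(2m/\lambda)\,,\qquad u=\sqrt{m\ell/\lambda}\,,\qquad q=\lceil u\rceil+1\,,\qquad t=\lfloor\lambda/(9\ell)\rfloor\,.
\]
Then $\ell\ge1$ and $u\ge1$, so that $2\le q\le3u$ and $\log q\le2+\ell\le3\ell$. It follows that $tq^2\le m$ and $t\log q\le\lambda$. Since $\lambda\ge9\log(2m)\ge9\ell$, we also have $t\ge\lambda/(18\ell)$.

Let $A{\ve x}={\ve b}$ consist of $t$ copies of \eqref{eq:block} on disjoint sets of variables, completed to $m$ equations by equations $x=1$ in new variables. The matrix $A$ is block diagonal. It has rank $m$, and it satisfies $\gcd(A)=1$ and $\Sigma(A)\le q^t\le2^\lambda$. The only integer point ${\ve z}^*$ of $P(A,{\ve b})$ is the vector of all ones, and
\[
\|{\ve z}^*\|_0-m=t(q-1)\ge\frac{\lambda u}{18\ell}=\frac1{18}\sqrt{\frac{m\lambda}\ell}\,.
\]
This completes the proof. \qed

\end{document}
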